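\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{hyperref}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bz}{\bm{z}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Aff}{Aff}

\begin{document}

\title{Sharper Upper Bounds and Minimax Lower Bounds for PAC One-Step Safety Certification of Black-Box Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sample Complexity of PAC One-Step Safety Certification}
\institute{}
\maketitle

\begin{abstract}
This paper studies how many sampled transitions are needed to certify a state-dependent one-step safety probability for a black-box stochastic system. Wu et al.\ obtain a barrier certificate that is valid on a fraction $1-\alpha$ of the safe set, with confidence $1-\delta$, from order $(m+\ln\frac1\delta)/(\alpha\tau^2)$ transitions. Here $m$ is the number of coefficients of a bounded Bernstein template and $\tau$ is a margin. We prove the same conclusion from order $(D+\ln\frac1\delta)/(\alpha\tau)$ transitions, where $D\le m$ and, in fixed dimension $n$, $D=O(\sqrt m\,\ln^{n/2}\frac1\tau)$. With order $(D+\ln\frac1\delta)\ln\frac1\alpha/(\alpha\tau^2)$ transitions, the certified bound is also at most $\tau$ worse on average than the best one that the template yields from an exact model. For a cubic safe set in fixed dimension, small $\delta$ and small $\alpha\le\tau$, this last rate is optimal up to a constant under i.i.d.\ one-to-many sampling, and adaptive sampling saves at most a factor $O(\ln\frac1\alpha)$. Finally, on a cube and with the other parameters fixed, the safety bound alone can be certified to the same accuracy from a number of transitions that is polynomial, rather than exponential, in $n$.
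\end{abstract}

\section{Introduction}
\label{sec:intro}

Many autonomous systems can be simulated but have no usable mathematical model. Their safety has to be inferred from sampled transitions, and when the simulator is expensive, the number of transitions determines whether certification is affordable.

Wu, Wagner, Pan, Ong, Easwaran and Xue \cite{wu2025} gave Probably Approximately Correct (PAC) one-step guarantees for this setting that need no regularity of the dynamics. Their most general result \cite[Theorem~4]{wu2025} fits a stochastic barrier certificate (SBC) to $N$ random states with $M$ successors each. The certificate is a Bernstein polynomial of degree $\kappa$ in each of $n$ variables, so it has $m=(\kappa+1)^n$ coefficients, and the sampled constraints are tightened by a margin $\tau$. To cover a fraction $1-\alpha$ of the safe set with confidence $1-\delta$, the theorem requires
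\[
NM\ \ge\ \frac{m+\ln(1/\delta)}{\alpha\tau^2}.
\]
This number is exponential in $n$. The theorem also leaves open how conservative the certificate is, and whether fewer samples would do.

This paper addresses these points. In the following summary, the bound on the coefficients is a constant and $\alpha,\tau,\delta\le\frac12$.
\begin{enumerate}
\item The linear program of \cite{wu2025}, without any change, is already sound with $NM=O\big((m+\ln\frac1\delta)/(\alpha\tau)\big)$ (Theorem~\ref{thm:margin}).
\item A modified linear program gives the same conclusion with $m$ replaced by a number $D\le m$, which for fixed $n$ is of order $\min\{\kappa,\sqrt{\kappa\ln(1/\tau)}\}^n$. On the same data its objective value is never worse. With $M$ of order $\tau^{-2}\ln\frac1\alpha$, this value exceeds that of the best exact SBC in the template by at most $\tau$ (Theorem~\ref{thm:main}).
\item For a cubic safe set, fixed $n$, and sufficiently small $\delta$ and $\alpha\le\tau$, we prove a matching lower bound (Theorem~\ref{thm:lower}). In the sampling scheme of \cite{wu2025}, the least number of transitions that gives this accuracy is therefore
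\[
\Theta\left(\frac{\min\{\kappa,\sqrt{\kappa\ln(1/\tau)}\}^n+\ln(1/\delta)}{\alpha\tau^2}\,\ln\frac1\alpha\right).
\]
Adaptive sampling can remove at most the last logarithm.
\item On a cube, if only the safety bound is required and not the barrier inequality, polynomially many transitions in $n$ suffice for fixed $\kappa,\alpha,\tau,\delta$ (Theorem~\ref{thm:high}). For small $\alpha=\tau$ and $\delta\le\frac1{10}$, the optimal exponent of $n$ is of order $\kappa\ln\frac1\tau$ (Theorem~\ref{thm:highlower}).
\end{enumerate}

\textbf{Related Work.} SBCs for known models were developed in \cite{prajna}. Data-driven versions such as \cite{salamati} rely on Lipschitz constants. The PAC results \cite{wu2026a,wu2026b} that followed \cite{wu2025} reach longer horizons but assume known dynamics. We know of no earlier improvement of \cite[Theorem~4]{wu2025} and of no lower bound for its task. Lower bounds for related tasks appear in \cite{liu}, for reachable sets, and in \cite{barber}, for confidence intervals on conditional probabilities.

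The proofs use several existing ideas. Lemma~\ref{lem:small} is a routine inequality of Feige's type \cite{feige,nie}, which we do not claim as new. Scenario programs with penalized slacks are studied in \cite{relax}. Our analysis of them combines the support rank of \cite{schildbach} with the stable compression argument of \cite{bousquet}. Lowering a degree $\kappa$ to about $\sqrt\kappa$ by truncating a random walk is classical for monomials \cite{newman,sachdeva}. Theorem~\ref{thm:high} follows the low-degree method of \cite{lmn} and uses the spectrum found in \cite{derriennic}. The closest predecessor of Lemma~\ref{lem:coef} is \cite[Lemma~4.4]{vinayak}, whose bound has a prefactor $\kappa+1$ that would not give a matching rate here. Theorem~\ref{thm:lower} applies Assouad's method \cite{tsybakov} to mixtures of coins like those in \cite{jamieson}.

\textbf{Notations.} We write $t_+=\max\{t,0\}$, $x_j$ for the $j$-th component of $\bx$, and $\im$ for the imaginary unit. A subscript on $\PP$ or $\EE$ names the random variable. All sets, functions and procedures are assumed measurable.

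\section{Preliminaries}
\label{sec:pre}

This section states the certification problems and recalls the result to be improved.

\subsection{Problem Statement}

The system is
\begin{equation}
\label{eq:system}
\bx(t+1)=\bm f(\bx(t),\bd(t)),
\end{equation}
with i.i.d.\ disturbances of law $\PP_{\bd}$. Neither $\bm f$ nor $\PP_{\bd}$ is known, and only states are observed. The safe set $\XX$ is compact, and after rescaling $\XX\subseteq[0,1]^n$. It carries the uniform probability measure $\PP_{\bx}$, although Theorems~\ref{thm:margin} and~\ref{thm:main} hold for any $\PP_{\bx}$. The exit probability is
\[
p(\bx)=\PP_{\bd}[\bm f(\bx,\bd)\notin\XX].
\]
A \emph{one-to-many sample} $\mathbb S$ consists of $N$ independent states $\bx^{(i)}\sim\PP_{\bx}$ and their successors $\by^{(i,j)}=\bm f(\bx^{(i)},\bd^{(i,j)})$, $j=1,\dots,M$, under independent disturbances.

We use the template of \cite{wu2025}. Let $\kappa\ge1$, $U\ge1$, $m=(\kappa+1)^n$ and $b_i(x)=\binom\kappa i x^i(1-x)^{\kappa-i}$. For $\bi\in\{0,\dots,\kappa\}^n$ put $b_{\bi}(\bx)=\prod_jb_{i_j}(x_j)$. For $\ba\in[0,U]^m$ let
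\begin{equation}
\label{eq:template}
h(\ba,\bx)=\sum_{\bi}a_{\bi}b_{\bi}(\bx)\quad(\bx\in\XX),\qquad h(\ba,\bx)=1\quad(\bx\notin\XX).
\end{equation}
Then $0\le h\le U$. For $\lambda\ge0$, the \emph{barrier inequality} at $\bx\in\XX$ is
\begin{equation}
\label{eq:drift}
\EE_{\bd}[h(\ba,\bm f(\bx,\bd))]\le h(\ba,\bx)+\lambda .
\end{equation}
Its left side is at least $p(\bx)$. Hence \eqref{eq:drift} implies the \emph{safety bound}
\begin{equation}
\label{eq:safe}
\PP_{\bd}[\bm f(\bx,\bd)\in\XX]\ge1-h(\ba,\bx)-\lambda .
\end{equation}

Conservativeness is measured by $J(\ba,\lambda)=\lambda+\EE_{\bx}[h(\ba,\bx)]$. In \cite{wu2025} this mean is approximated by an average over fixed states. Theorems~\ref{thm:margin} and~\ref{thm:main} hold verbatim for that version of $J$. The benchmark is
\[
J^*=\min\{J(\ba,\lambda):\ \ba\in[0,U]^m,\ \lambda\ge0,\ \eqref{eq:drift}\text{ holds for all }\bx\in\XX\},
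\]
the best value obtainable from an exact model. The minimum exists because the constraints are closed and $(\bm0,1)$ satisfies them.

\begin{problem}[PAC One-Step Safety Certification \cite{wu2025}]
\label{prob:sound}
Return a function $\epsilon:\XX\to[0,1]$ such that, for every system, with probability at least $1-\delta$,
\begin{equation}
\label{eq:sound}
\PP_{\bx}[p(\bx)\le\epsilon(\bx)]\ge1-\alpha .
\end{equation}
\end{problem}

The function $\epsilon\equiv1$ solves Problem~\ref{prob:sound} without data. A lower bound on the sample size therefore needs a requirement on quality.

\begin{problem}[Accurate PAC One-Step Safety Certification]
\label{prob:tight}
Return a function $\epsilon:\XX\to[0,1]$ such that, for every system, with probability at least $1-\delta$, both \eqref{eq:sound} and $\EE_{\bx}[\epsilon(\bx)]\le J^*+\tau$ hold.
\end{problem}

\subsection{Scenario Optimization}

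We recall the standard scenario bound.

\begin{proposition}[\cite{campi}]
\label{prop:scenario}
Minimize a linear function over a compact convex subset of $\mathbb R^q$ subject to $N$ i.i.d.\ closed convex constraints. Assume that the program is always feasible, and break ties by least Euclidean norm. If $N\ge\frac2{\alpha'}(\ln\frac1\delta+q)$, then with probability at least $1-\delta$ the solution violates a fresh constraint with probability at most $\alpha'$.
\end{proposition}

Let $\hat g_i(\ba)=\frac1M\sum_{j=1}^Mh(\ba,\by^{(i,j)})-h(\ba,\bx^{(i)})$. For $\tau\in(0,1)$, the program of \cite{wu2025} is
\begin{equation}
\label{eq:old}
\min_{\ba\in[0,U]^m,\ \lambda\in[0,1]}J(\ba,\lambda)\quad\text{s.t.}\quad\hat g_i(\ba)+\tau\le\lambda,\quad i=1,\dots,N .
\end{equation}
It is feasible, as $a_{\bi}\equiv U$ and $\lambda=\tau$ show.

\begin{proposition}[Theorem 4 of \cite{wu2025}]
\label{prop:old}
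Let $\alpha_1,\delta,\delta_2,l\in(0,1)$ and $\alpha=\frac{\alpha_1}{l\delta_2}<1$. Suppose $N\ge\frac2{\alpha_1}(\ln\frac1\delta+m+1)$ and $M\ge\frac{U^2}{2\tau^2}\ln\frac1{(1-l)\delta_2}$. Then, with probability at least $1-\delta$, the solution of \eqref{eq:old} satisfies \eqref{eq:drift} and \eqref{eq:safe} on a set of $\PP_{\bx}$-measure at least $1-\alpha$.
\end{proposition}

Since $\ln\frac1{(1-l)\delta_2}\ge l\delta_2$, every choice of $l$ and $\delta_2$ leads to
\begin{equation}
\label{eq:oldcount}
NM\ge\frac{U^2}{\alpha\tau^2}\Big(\ln\frac1\delta+m+1\Big).
\end{equation}

\section{PAC Safety Certification with Fewer Samples}
\label{sec:upper}

Subsection~\ref{sub:margin} reduces $M$. Subsection~\ref{sub:rank} reduces $N$ and solves Problem~\ref{prob:tight}. Subsection~\ref{sub:high} treats large $n$.

\subsection{PAC Safety Certification Based on Small Deviations}
\label{sub:margin}

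Soundness does not require the empirical means to be accurate. It is enough that a state violating \eqref{eq:drift} also violates its sampled constraint with constant probability, and a margin of $U/M$ ensures this. The proof is in Appendix~\ref{app:margin}.

\begin{theorem}[PAC Safety Certification with a Linear Margin]
\label{thm:margin}
Let $\alpha,\tau,\delta\in(0,1)$, $N\ge\frac5\alpha(\ln\frac1\delta+m+1)$ and $M\ge U/\tau$. Then, with probability at least $1-\delta$, the least-norm solution of \eqref{eq:old} satisfies \eqref{eq:drift} and \eqref{eq:safe} on a set of $\PP_{\bx}$-measure at least $1-\alpha$.
\end{theorem}

\subsection{PAC Safety Certification Based on Low-Rank Relaxation}
\label{sub:rank}

We change \eqref{eq:old} in two ways. The first change uses the bound on the coefficients. Write $x=\sin^2\theta$, so that $b_i(x)=\varphi_i(\theta)^2$ with $\varphi_i(\theta)=\binom\kappa i^{1/2}\sin^i\theta\cos^{\kappa-i}\theta$. Let $\tilde\varphi_i$ be the part of the Fourier series of $\varphi_i$ with frequencies in $[-r,r]$, and set
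\[
\tilde b_i(x)=\tilde\varphi_i(\theta)^2,\qquad\tilde b_{\bi}(\bx)=\prod_j\tilde b_{i_j}(x_j).
\]

\begin{lemma}
\label{lem:rank}
Let $1\le r\le\kappa$. Each $\tilde b_{\bi}$ is a polynomial of degree at most $r$ in each variable, and $\sum_{\bi}|b_{\bi}(\bx)-\tilde b_{\bi}(\bx)|\le3ne^{-r^2/(4\kappa)}$ on $[0,1]^n$. If $r=\kappa$, then $\tilde b_{\bi}=b_{\bi}$.
\end{lemma}

Define $\tilde h$ by \eqref{eq:template} with $\tilde b_{\bi}$ in place of $b_{\bi}$, and let
\begin{equation}
\label{eq:g}
g_i(\ba)=\frac1M\sum_{j=1}^M\tilde h(\ba,\by^{(i,j)})-\tilde h(\ba,\bx^{(i)})+\frac{3\tau}4 .
\end{equation}
Whatever the data, the gradients of these affine functions lie in one fixed subspace of dimension at most $(r+1)^n$.

The second change lets constraints be violated at a price, so that a few unlucky empirical means cannot dictate the solution:
\begin{equation}
\label{eq:new}
\begin{split}
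&\min_{\ba\in[0,U]^m,\ \lambda\ge0,\ \bm\xi\ge\bm0}\ J(\ba,\lambda)+\frac1k\sum_{i=1}^N\xi_i\\
&\text{s.t.}\quad g_i(\ba)\le\lambda+\xi_i,\quad i=1,\dots,N .
\end{split}
\end{equation}
This is again a linear program. Let $(\hat\ba,\hat\lambda)$ be the optimal pair of least Euclidean norm. The next theorem is the main upper bound. It is proved, together with Lemma~\ref{lem:rank}, in Appendix~\ref{app:main}.

\begin{theorem}[PAC Safety Certification Based on Low-Rank Relaxation]
\label{thm:main}
Let $\alpha,\tau,\delta\in(0,1)$ and $M\ge2U/\tau$, and put
\begin{gather*}
r=\min\Big\{\kappa,\Big\lceil2\sqrt{\kappa\ln(24nU/\tau)}\,\Big\rceil\Big\},\qquad D=(r+1)^n,\\
k=D+\lceil\ln(2/\delta)\rceil,\qquad N=\lceil10k/\alpha\rceil .
\end{gather*}
Solve \eqref{eq:new} with the functions \eqref{eq:g}. Then the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta/2$, the pair $(\hat\ba,\hat\lambda)$ satisfies \eqref{eq:drift} and \eqref{eq:safe}, for the original template $h$, on a set of $\PP_{\bx}$-measure at least $1-\alpha$.
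\item[(ii)] For every sample, $J(\hat\ba,\hat\lambda)$ is at most the optimal value of \eqref{eq:old} on that sample, or on any sample obtained from it by adding states.
\item[(iii)] With probability at least $1-\delta/2$,
\[
J(\hat\ba,\hat\lambda)\le J^*+\tau+U\sqrt{\frac{\ln(82/\alpha)}{2M}} .
\]
\end{enumerate}
\end{theorem}

If $\hat\lambda>1$, one may return $(\bm0,1)$ instead, which preserves all three statements. Part (i) is the conclusion of Proposition~\ref{prop:old}, now obtained from $O\big(U(D+\ln\frac2\delta)/(\alpha\tau)\big)$ transitions. For fixed $n$ and $U$ we have $D=O(\sqrt m\,\ln^{n/2}\frac2\tau)$. Up to this logarithmic factor, the term $m/\tau^2$ in \eqref{eq:oldcount} is thus replaced by its square root.

\begin{corollary}
\label{cor:upper}
Apply Theorem~\ref{thm:main} with margin $\tau/2$ and $M=\lceil2U^2\tau^{-2}\ln(82/\alpha)\rceil$. Then $\epsilon=\min\{1,h(\hat\ba,\cdot)+\hat\lambda\}$ solves Problem~\ref{prob:tight}.
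\end{corollary}

Indeed, this $M$ is at least $4U/\tau$ and makes the last term in (iii) at most $\tau/2$.

\subsection{PAC Safety Certification in High Dimension}
\label{sub:high}

The number $D$ is still exponential in $n$. A uniform approximation of $h$ was needed because \eqref{eq:drift} evaluates $h$ at successors, whose law is arbitrary. The safety bound \eqref{eq:safe} evaluates $h$ only at $\bx\sim\PP_{\bx}$, so for it an approximation in mean square is enough.

Let $\XX=[0,1]^n$, and let $\Pi$ be the orthogonal projection in $L^2(\PP_{\bx})$ onto the polynomials of total degree at most $s$. Let $\hat p_i$ be the fraction of the successors of $\bx^{(i)}$ that lie outside $\XX$. We now use \eqref{eq:new} with
\begin{equation}
\label{eq:ghigh}
g_i(\ba)=\hat p_i-(\Pi h)(\ba,\bx^{(i)})+\tau/8 .
\end{equation}
The proof of the next theorem is in Appendix~\ref{app:high}.

\begin{theorem}[PAC Safety Certification with Polynomially Many Samples]
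\label{thm:high}
Let $\XX=[0,1]^n$ and $\alpha,\tau,\delta\in(0,1)$, and put
\begin{gather*}
s=\Big\lceil(\kappa+1)\ln\frac{200U}{\alpha\tau}\Big\rceil,\qquad R=\Big\lceil\log_2\frac2\delta\Big\rceil,\qquad k=\binom{n+s}s+\Big\lceil\ln\frac{2R}\delta\Big\rceil,\\
N=\lceil20k/\alpha\rceil,\qquad M=\lceil8\tau^{-2}\ln(156/\alpha)\rceil .
\end{gather*}
Solve \eqref{eq:new} with the functions \eqref{eq:ghigh} on $R$ independent samples, and keep the pair $(\hat\ba,\hat\lambda)$ with the least $J$. Then $\epsilon=\min\{1,h(\hat\ba,\cdot)+\hat\lambda+\tau/4\}$ solves Problem~\ref{prob:tight}.
\end{theorem}

\begin{remark}
With the other parameters fixed, Theorem~\ref{thm:high} uses $RNM=O(n^s)$ transitions, whereas \eqref{eq:oldcount} grows as $(\kappa+1)^n$. The theorem does not assert \eqref{eq:drift}. It also bounds samples and not running time, since the program still has $m$ coefficients. \qed
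\end{remark}

\section{Lower Bounds for PAC Safety Certification}
\label{sec:lower}

In this section $\XX=[0,1]^n$. Procedures may be randomized and may return any function $\epsilon:\XX\to[0,1]$, whether or not it comes from a barrier certificate. An \emph{adaptive} procedure chooses the initial state of each transition freely, after seeing all earlier transitions.

\subsection{Lower Bound in Fixed Dimension}

The hard systems hide a slightly raised exit probability on a small random part of some regions of $\XX$. The template can raise the bound on just those regions, so an accurate procedure has to find them. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound in Fixed Dimension]
\label{thm:lower}
For every $n$ there is $c_n>0$ such that the following holds for all $\kappa\ge1$, $U\ge1$, $0<\alpha\le\tau\le c_n$ and $0<\delta\le c_n$. Put
\[
\Lambda=\min\big\{\kappa,\sqrt{\kappa\ln(1/\tau)}\big\}^n+\ln(1/\delta).
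\]
\begin{enumerate}
\item[(i)] Every procedure that solves Problem~\ref{prob:tight} from a one-to-many sample has
\[
N\ge c_n\frac\Lambda\alpha\qquad\text{and}\qquad NM\ge c_n\frac{\Lambda\ln(1/\alpha)}{\alpha\tau^2}.
\]
\item[(ii)] Every adaptive procedure that solves Problem~\ref{prob:tight} with at most $T$ transitions has $T\ge c_n\Lambda/(\alpha\tau^2)$.
\end{enumerate}
\end{theorem}

In this range of parameters, Corollary~\ref{cor:upper} attains both bounds in (i) at once, up to factors that depend only on $n$ and $U$.

\begin{remark}
\label{rem:range}
The condition $\alpha\le\tau$ enters because a procedure may set $\epsilon=0$ on a fraction of order $\alpha$ of the states and spend the saving elsewhere. For $\tau<\alpha\le c_n$, the theorem still applies with $\tau$ replaced by $\alpha$, but we do not determine the optimal rate there. \qed
\end{remark}

\subsection{Lower Bound in High Dimension}

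The exponent in Theorem~\ref{thm:high} has to grow with $\kappa$ and $1/\tau$. The proof is in Appendix~\ref{app:highlower}.

\begin{theorem}[Lower Bound in High Dimension]
\label{thm:highlower}
Let $\alpha\le\tau$ and $\delta\le\frac1{10}$. Suppose that $s=\lfloor\frac\kappa2\ln\frac1{1728\tau}\rfloor\ge1$ and $n\ge s^2$. Every procedure, adaptive or not, that solves Problem~\ref{prob:tight} with at most $T$ transitions has $T\ge2\tau\binom ns-5$.
\end{theorem}

Hence, for fixed $U$, $\kappa$, $\delta\le\frac1{10}$ and sufficiently small $\alpha=\tau$, the optimal number of transitions is $n^{\Theta(\kappa\ln(1/\tau))}$ as $n\to\infty$.

\section{Examples}
\label{sec:ex}

Table~\ref{tab:sizes} compares sample sizes reported in \cite{wu2025} with those given by Theorem~\ref{thm:margin} for the same program, at $\alpha=0.05$ and $\delta=10^{-6}$. The new entries come from the formulas, and no simulations were run. A smaller $M$ leaves the guarantee intact but may increase the objective value.

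\begin{table}[ht]
\centering
\caption{Sample sizes $(N,M)$ for examples of \cite{wu2025}.}
\label{tab:sizes}
\setlength{\tabcolsep}{1.8mm}
\begin{tabular}{cccccccc}
\toprule
Example & $n$ & $m$ & $U$ & $\tau$ & \cite{wu2025} & Theorem~\ref{thm:margin} & Ratio of $NM$\\
\midrule
1 & 2 & 4 & 1.1 & 0.01 & $(3764,1357)$ & $(1882,110)$ & 24.7\\
5 & 6 & 64 & 1.1 & 0.01 & $(15764,1357)$ & $(7882,110)$ & 24.7\\
6 & 2 & 121 & 1.5 & 0.02 & $(27164,631)$ & $(13582,75)$ & 16.8\\
9 & 7 & 128 & 1.1 & 0.02 & $(28564,340)$ & $(14282,55)$ & 12.4\\
\bottomrule
\end{tabular}
\end{table}

At these low degrees $D=m$, and what Theorem~\ref{thm:main} adds is the bound on $J$. The rank reduction matters at higher degrees. With the other parameters of Example~6 and $\kappa=400$, it gives $D=13456$ against $m=160801$. The gain in Theorem~\ref{thm:high} is asymptotic in $n$.

\section{Conclusion}
\label{sec:con}

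The sample cost of a Bernstein barrier certificate is governed by the approximate rank of the template, which can be far below its number of coefficients. Soundness needs only order $1/\tau$ successors per state. On a cube of fixed dimension, for small $\delta$ and small $\alpha\le\tau$, a single linear program solves Problem~\ref{prob:tight} with the optimal order of one-to-many samples. Two questions remain open: the optimal rate when $\alpha$ is much larger than $\tau$, and whether adaptive sampling removes the factor $\ln\frac1\alpha$.

\newpage
\appendix
\section{Proofs of the Theorems}

\subsection{The Proof of Theorem \ref{thm:margin}}
\label{app:margin}

\begin{lemma}
\label{lem:small}
If $Y_1,\dots,Y_M$ are i.i.d.\ in $[0,U]$ with mean $\mu$, then $\PP\big[\frac1M\sum_jY_j\ge\mu-\frac UM\big]\ge\frac25$.
\end{lemma}

\begin{proof}
Rescale to $U=1$, and let $v$ be the variance of $S=\sum_j(Y_j-\mu)$. If $v\le\frac32$, Cantelli's inequality gives $\PP[S\le-1]\le\frac v{1+v}\le\frac35$.

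Otherwise $u=v^{-1/2}<\sqrt{2/3}$. By the Berry--Esseen inequality of \cite{korolev}, the distribution function of $uS$ differs from the standard normal one, $\Phi$, by at most $0.48\,M\EE|Y_1-\mu|^3v^{-3/2}$. This is at most $0.48u$ because $|Y_1-\mu|\le1$. So $\PP[S>-1]\ge\Phi(u)-0.48u$. The right side decreases in $u$, and at $u=\sqrt{2/3}$ it exceeds $0.7928-0.3920>\frac25$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:margin}]
Fix $(\ba,\lambda)$, and let $\hat g$ be built from a fresh state $\bx$ and $M$ fresh successors. If \eqref{eq:drift} fails at $\bx$, Lemma~\ref{lem:small} shows that $\hat g(\ba)+U/M>\lambda$ with conditional probability at least $\frac25$. Hence, for every $(\ba,\lambda)$,
\begin{equation}
\label{eq:detect}
\PP_{\bx}[\eqref{eq:drift}\text{ fails at }\bx]\le\tfrac52\,\PP[\hat g(\ba)+U/M>\lambda].
\end{equation}
Apply Proposition~\ref{prop:scenario} with $q=m+1$ and $\alpha'=2\alpha/5$. With probability at least $1-\delta$, the solution of \eqref{eq:old} has $\PP[\hat g(\ba)+\tau>\lambda]\le2\alpha/5$. Since $U/M\le\tau$, the claim follows from \eqref{eq:detect}. \qed
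\end{proof}

\subsection{The Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}[of Lemma \ref{lem:rank}]
First let $n=1$. Write $\bm v(\theta)=(\varphi_i(\theta))_{i=0}^\kappa=\sum_j\bm v_je^{\im j\theta}$, where $j$ ranges over $\{-\kappa,-\kappa+2,\dots,\kappa\}$. In particular nothing is truncated when $r=\kappa$. Let $S$ be a sum of $\kappa$ independent uniform signs. By the binomial theorem,
\[
\langle\bm v(\theta),\bm v(\theta')\rangle=\cos^\kappa(\theta-\theta')=\sum_j\PP[S=j]\,e^{\im j(\theta-\theta')}.
\]
Comparing Fourier coefficients shows that the $\bm v_j$ are orthogonal in $\mathbb C^{\kappa+1}$, with $\|\bm v_j\|^2=\PP[S=j]$. The real vector $\tilde{\bm v}(\theta)=(\tilde\varphi_i(\theta))_i$ therefore satisfies
\[
\|\tilde{\bm v}\|\le1,\qquad\|\bm v-\tilde{\bm v}\|^2=\PP[|S|>r]\le2e^{-r^2/(2\kappa)} .
\]
By Cauchy--Schwarz, $\sum_i|b_i-\tilde b_i|\le\|\bm v-\tilde{\bm v}\|\,\|\bm v+\tilde{\bm v}\|\le3e^{-r^2/(4\kappa)}$.

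Each $\tilde\varphi_i$ is even or odd, and its frequencies are all congruent modulo $2$. Its square is thus a combination of $\cos2j\theta$ for $0\le j\le r$, which is a polynomial of degree at most $r$ in $\cos2\theta=1-2x$.

For general $n$, replace the factors one at a time, using $b_i,\tilde b_i\ge0$, $\sum_ib_i=1$ and $\sum_i\tilde b_i\le1$. \qed
\end{proof}

For $I\subseteq[N]=\{1,\dots,N\}$ and $\bz=(\ba,\lambda)\in\mathcal Z=[0,U]^m\times[0,\infty)$, let
\[
F_I(\bz)=J(\ba,\lambda)+\frac1k\sum_{i\in I}(g_i(\ba)-\lambda)_+ .
\]
Let $\bz_I$ be the least-norm minimizer of $F_I$ on $\mathcal Z$, so that $\bz_{[N]}=(\hat\ba,\hat\lambda)$. We say that $\bz$ \emph{satisfies} $i$ if $g_i(\ba)\le\lambda$.

\begin{lemma}
\label{lem:relax}
Let $g_1,\dots,g_N$ be i.i.d.\ copies of a random affine function $g$ whose gradient lies in a fixed subspace of dimension at most $D$. Let $k=D+\ell$ with integers $D,\ell\ge1$, let $\alpha'\in(0,1)$, and let $N\ge4k/\alpha'$. Put $V(\ba,\lambda)=\PP[g(\ba)>\lambda]$. Then $\PP[V(\bz_{[N]})>\alpha']\le e^{-\ell}$.
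\end{lemma}

\begin{proof}
\textbf{Step 1: Compression.} We show that there is a set $I$ with $|I|\le D+k+1$ such that $\bz_I=\bz_{[N]}$ and this point satisfies every $i\notin I$.

For $t>0$ let $\bz^t=(\ba^t,\lambda^t)$ minimize $F_{[N]}+t\|\bz\|^2$ on $\mathcal Z$. Then $\|\bz^t\|\le\|\bz_{[N]}\|$, and every limit point as $t\to0$ minimizes $F_{[N]}$. Hence $\bz^t\to\bz_{[N]}$.

By the optimality condition there are weights $w_i\in[0,1/k]$, with $w_i=1/k$ if $g_i(\ba^t)>\lambda^t$ and $w_i=0$ if $g_i(\ba^t)<\lambda^t$, such that
\[
-\Big(\nabla J+2t\bz^t+\sum_iw_i(\nabla g_i,-1)\Big)
\]
lies in the normal cone of $\mathcal Z$ at $\bz^t$. The $\lambda$-component gives $\sum_iw_i\le1+2t\lambda^t$, which is less than $1+1/k$ for small $t$.

The admissible weight vectors with the same value of $\sum_iw_i(\nabla g_i,-1)$ form a polytope. Take one of its vertices. The vectors $(\nabla g_i,-1)$ span at most $D+1$ dimensions, so at most $D+1$ weights lie strictly between $0$ and $1/k$. At most $k$ weights equal $1/k$. The support $I_t$ of the weights thus has at most $D+k+1$ elements.

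The same optimality condition shows that $\bz^t$ minimizes $F_{I_t}+t\|\bz\|^2$. Moreover $\bz^t$ satisfies every $i\notin I_t$. Choose a sequence $t\to0$ along which $I_t$ is a constant set $I$. Along it $\bz^t\to\bz_I$ as well, which proves the claim.

\textbf{Step 2: Stability.} Let $I\subseteq I'\subseteq[N]$. Then $F_{I'}\ge F_I$, with equality at $\bz_I$. So $\bz_I$ minimizes $F_{I'}$, and every minimizer of $F_{I'}$ minimizes $F_I$. Hence $\bz_{I'}=\bz_I$.

\textbf{Step 3: Conclusion.} Draw $I'$ uniformly among the subsets of $[N]$, independently of the data. Let $B$ be the event that $V(\bz_{I'})>\alpha'$ and $\bz_{I'}$ satisfies every $i\notin I'$. By Steps 1 and 2,
\[
\PP[B]\ge2^{-(D+k+1)}\,\PP[V(\bz_{[N]})>\alpha'].
\]
Conditioning on $I'$ and $(g_i)_{i\in I'}$ gives
\[
\PP[B]\le\EE(1-\alpha')^{N-|I'|}=(1-\alpha'/2)^N\le e^{-2k}.
\]
Finally, $2^{D+k+1}e^{-2k}=2(4/e^2)^D(2/e)^\ell e^{-\ell}\le16e^{-3}e^{-\ell}\le e^{-\ell}$. \qed
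\end{proof}

\begin{lemma}
\label{lem:noise}
Let $1\le k\le N$, and let $Z_1,\dots,Z_N$ be independent with $\EE e^{uZ_i}\le e^{u^2U^2/(8M)}$ for all real $u$. With probability at least $1-e^{-k}$,
\[
W:=\min_{t\ge0}\Big\{t+\frac1k\sum_i(Z_i-t)_+\Big\}\le w:=U\sqrt{\frac{2+\ln(N/k)}{2M}} .
\]
\end{lemma}

\begin{proof}
Take for $t$ the positive part of the $k$-th largest $Z_i$. This gives $W\le\frac1k\max_{|I|\le k}\sum_{i\in I}Z_i$. There are at most $(eN/k)^k$ such sets $I$. For each of them, the Chernoff bound gives $\PP[\sum_{i\in I}Z_i>kw]\le e^{-2Mkw^2/U^2}=(e^2N/k)^{-k}$. A union bound finishes the proof. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
By Lemma~\ref{lem:rank} and the choice of $r$, we have $|h-\tilde h|\le\tau/8$ everywhere, for all $\ba\in[0,U]^m$. Consequently,
\begin{equation}
\label{eq:sandwich}
\hat g_i(\ba)+\tau/2\le g_i(\ba)\le\hat g_i(\ba)+\tau .
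\end{equation}

\textbf{Part (i).} The gradient of $g_i$ lies in the span of the vectors $(\tilde b_{\bi}(\bx))_{\bi}$, $\bx\in[0,1]^n$. Each of these is a combination of $(r+1)^n$ fixed vectors, one for each monomial, so the span has dimension at most $D$. Lemma~\ref{lem:relax} with $\alpha'=2\alpha/5$ gives $V(\hat\ba,\hat\lambda)\le2\alpha/5$ with probability at least $1-\delta/2$. Since $U/M\le\tau/2$, the claim follows from \eqref{eq:detect} and the left inequality in \eqref{eq:sandwich}.

\textbf{Part (ii).} By the right inequality in \eqref{eq:sandwich}, every feasible point of \eqref{eq:old} is feasible for \eqref{eq:new} with $\bm\xi=\bm0$. Adding states only shrinks the feasible set of \eqref{eq:old}.

\textbf{Part (iii).} Let $(\ba^\circ,\lambda^\circ)$ attain $J^*$, and put
\[
Z_i=\frac1M\sum_jh(\ba^\circ,\by^{(i,j)})-\EE_{\bd}[h(\ba^\circ,\bm f(\bx^{(i)},\bd))].
\]
Hoeffding's lemma, applied conditionally on $\bx^{(i)}$, gives the hypothesis of Lemma~\ref{lem:noise}. By \eqref{eq:drift} and \eqref{eq:sandwich}, $g_i(\ba^\circ)\le\lambda^\circ+\tau+Z_i$. Therefore
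\[
J(\hat\ba,\hat\lambda)\le\min_{t\ge0}F_{[N]}(\ba^\circ,\lambda^\circ+\tau+t)\le J^*+\tau+W .
\]
It remains to note that $N/k\le11/\alpha$, $11e^2<82$ and $e^{-k}\le\delta/2$. \qed
\end{proof}

\subsection{The Proof of Theorem \ref{thm:high}}
\label{app:high}

Here and in Appendix~\ref{app:highlower}, $\rho=\sqrt{\kappa/(\kappa+2)}$. It satisfies $e^{-1/\kappa}\le\rho\le e^{-1/(\kappa+1)}$.

\begin{proof}
\textbf{Step 1: Approximation.} Give $\{0,\dots,\kappa\}$ the uniform probability measure, and let $B$ map $(a_i)$ to $\sum_ia_ib_i\in L^2[0,1]$. Then $BB^*F=(\kappa+1)\sum_ib_i\int b_iF$ is the Bernstein--Durrmeyer operator \cite{derriennic}. It maps $x^j$ to
\[
\sum_ib_i(x)\prod_{t=1}^j\frac{i+t}{\kappa+1+t}.
\]
This polynomial has degree at most $j$, and its coefficient of $x^j$ is $\prod_{t=1}^j\frac{\kappa+1-t}{\kappa+1+t}\in[0,\rho^{2j}]$. Since $BB^*$ is self-adjoint, the Legendre polynomials are its eigenfunctions, with these eigenvalues. Taking tensor products, $(\mathrm{Id}-\Pi)B^{\otimes n}$ has operator norm at most $\rho^{s+1}$. Hence, for all $\ba\in[0,U]^m$,
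\begin{equation}
\label{eq:l2}
\EE_{\bx}|h-\Pi h|\le\|h-\Pi h\|_2\le U\rho^{s+1}\le\alpha\tau/200 .
\end{equation}

\textbf{Step 2: Soundness.} Consider one of the $R$ runs. The gradients of \eqref{eq:ghigh} lie in a fixed subspace of dimension at most $\binom{n+s}s$. Lemma~\ref{lem:relax} with $\alpha'=\alpha/5$ gives $V(\hat\ba,\hat\lambda)\le\alpha/5$, except with probability $\delta/(2R)$. Since $1/M\le\tau/8$, Lemma~\ref{lem:small} for the exit indicators then gives, as in \eqref{eq:detect},
\[
\PP_{\bx}\big[p(\bx)>(\Pi h)(\hat\ba,\bx)+\hat\lambda\big]\le\alpha/2 .
\]
By \eqref{eq:l2} and Markov's inequality, $|h-\Pi h|>\tau/4$ on a set of measure at most $\alpha/50$. So with probability at least $1-\delta/2$, the functions $\epsilon$ of all $R$ runs satisfy \eqref{eq:sound}.

\textbf{Step 3: Accuracy.} Let $(\ba^\circ,\lambda^\circ)$ attain $J^*$. In one run, put $Z_i=\hat p_i-p(\bx^{(i)})$ and $\eta_i=|(h-\Pi h)(\ba^\circ,\bx^{(i)})|$. By \eqref{eq:safe}, $g_i(\ba^\circ)\le\lambda^\circ+\tau/8+Z_i+\eta_i$. As in the proof of Theorem~\ref{thm:main}(iii),
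\[
J(\hat\ba,\hat\lambda)\le J^*+\frac\tau8+W+\frac1k\sum_i\eta_i .
\]
We have $N/k\le21/\alpha$ and $21e^2<156$. Lemma~\ref{lem:noise}, with $1$ in place of $U$, thus gives $W\le\tau/4$ except with probability $e^{-k}<0.14$. By \eqref{eq:l2}, the last term has mean at most $0.105\tau$, so it exceeds $3\tau/8$ with probability at most $0.28$.

Each run therefore has $J\le J^*+3\tau/4$ with probability at least $\frac12$. The best run has this property with probability at least $1-2^{-R}\ge1-\delta/2$, and then $\EE_{\bx}[\epsilon]\le J^*+\tau$. \qed
\end{proof}

\subsection{The Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We use the following classical facts.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite{timan}. If $q$ has degree at most $r$ and $|q|\le1$ on $[0,1]$, then $|q(z)|\le e^{ry}$ for complex $z$ with $|z|+|1-z|=\cosh y$, $y\ge0$.
\item \emph{Jackson's theorem} \cite{timan}. There is a constant $A_n$ such that, for $r\ge1$, every function on $[0,1]^n$ that is $L$-Lipschitz for the maximum norm is uniformly within $A_nL/r$ of a polynomial of degree at most $r$ in each variable.
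\item \emph{Stirling's bound} \cite{ash}. If $0<i<\kappa$ and $x=i/\kappa$, then $b_i(x)\ge(8\kappa x(1-x))^{-1/2}$.
\item \emph{Distances between laws} \cite{tsybakov}. The affinity $\Aff(P,P')=\int\sqrt{dP\,dP'}$ is multiplicative over products. It satisfies $1-\Aff\le\min\{\TV,\chi^2\}$ and $e^{-\KL}\le\Aff^2\le1-\TV^2$. Also $\KL\ge2\TV^2$.
\end{itemize}

The next lemma is a converse to Lemma~\ref{lem:rank}.

\begin{lemma}
\label{lem:coef}
Let $1\le r\le\kappa/2$. Suppose $q$ has degree at most $r$ in each variable and $|q|\le1$ on $[0,1]^n$. Then its Bernstein coefficients of degree $\kappa$ have absolute value at most $(3e^{2r^2/\kappa})^n$.
\end{lemma}

\begin{proof}
It suffices to treat $n=1$ and apply the result to one variable at a time. Let $q=\sum_ja_jb_j$. We have $a_0=q(0)$ and $a_\kappa=q(1)$, so let $0<i<\kappa$ and $x=i/\kappa$. For $|u|<\pi$ put $w=1-x+xe^{\im u}$ and $z=xe^{\im u}/w$. Then $w^\kappa q(z)=\sum_ja_jb_j(x)e^{\im ju}$, whence
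\[
|a_i|\,b_i(x)\le\frac1{2\pi}\int_{-\pi}^\pi|w|^\kappa|q(z)|\,du .
\]
Define $y\ge0$ by $\cosh y=|z|+|1-z|=1/|w|$. For $0\le t<1$, concavity of the logarithm gives
\[
\ln\cosh y\ge\sum_\pm\frac{1\pm t}2\ln\frac{e^{\pm y}}{1\pm t}\ge ty-t^2,
\]
and the outer inequality extends to $t=1$ by continuity. With $t=2r/\kappa$, Bernstein's inequality yields $|w|^{\kappa/2}|q(z)|\le e^{2r^2/\kappa}$.

Moreover $|w|^2=1-4x(1-x)\sin^2(u/2)\le e^{-4x(1-x)u^2/\pi^2}$. Hence
\[
\frac1{2\pi}\int_{-\pi}^\pi|w|^{\kappa/2}du\le\frac12\sqrt{\frac\pi{\kappa x(1-x)}}\le\sqrt{2\pi}\,b_i(x),
\]
by Stirling's bound. Since $\sqrt{2\pi}<3$, the lemma follows. \qed
\end{proof}

Both lower bounds use the following \emph{reset systems}. Given $p:\XX\to[0,1]$, let $d$ be uniform on $[0,1]$. Let $\bm f(\bx,d)$ be a fixed point outside $\XX$ if $d<p(\bx)$, and $\bm0$ otherwise. A transition from $\bx$ then reveals one Bernoulli variable of mean $p(\bx)$. If $h(\ba,\bm0)=0$, the left side of \eqref{eq:drift} equals $p(\bx)$. Thus
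\begin{equation}
\label{eq:reset}
h(\ba,\bm0)=0\ \text{ and }\ h(\ba,\cdot)\ge p\text{ on }\XX\quad\Longrightarrow\quad J^*\le\EE_{\bx}[h(\ba,\bx)].
\end{equation}

\begin{proof}[of Theorem \ref{thm:lower}]
Put $\gamma=10^{-3}$, $\Delta=10^3\tau$ and $\beta=10^5\alpha$. Take $c_n$ so small that
\[
\Delta\le\tfrac14,\qquad\beta\le\sqrt\alpha\le\tfrac12,\qquad\delta\le10^{-6},\qquad4000\cdot3^n\sqrt\tau\le\tfrac12 .
\]
In case (i), write $T=NM$.

\textbf{Step 1: The Hard Systems.} Cut each side of the slab $H=[\frac12,1]\times[0,1]^{n-1}$ into $R$ equal parts. This gives $K=R^n$ boxes $C_1,\dots,C_K$ of volume $1/(2K)$. Cut each box into $Q$ cells of equal volume, and \emph{mark} each cell independently with probability $\beta$. For $\sigma\in\{0,1\}^K$, consider the reset system with
\[
p(\bx)=\begin{cases}x_1/2+\Delta&\text{if $\bx$ is in a marked cell of a box $C_j$ with $\sigma_j=1$},\\ x_1/2&\text{otherwise}.\end{cases}
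\]
Define
\[
r_0=\Big\lfloor\min\Big\{\frac{\kappa-1}2,\sqrt{\frac{(\kappa-1)\ln(1/\tau)}{4n}}\Big\}\Big\rfloor,\qquad R_0=\Big\lfloor\frac{\gamma r_0}{4nA_n}\Big\rfloor .
\]
We use the construction with $R=1$, and also with $R=R_0$ when $R_0\ge1$. The number $\Lambda$ is at most a constant, depending only on $n$, times $\max\{R_0^n,\ln\frac1\delta\}$. It therefore suffices to prove the bounds with $\Lambda$ replaced by $K=R_0^n$, and with $\Lambda$ replaced by $\ln\frac1\delta$.

\textbf{Step 2: A Good Exact Certificate.} Write $|\sigma|=\sum_j\sigma_j$. We claim that for both values of $R$, and for all $\sigma$ and all marks,
\begin{equation}
\label{eq:jstar}
J^*\le\tfrac14+2\Delta\big(4|\sigma|/K+\gamma\big).
\end{equation}
We construct a polynomial $q$ with four properties on $\XX$:
\begin{itemize}
\item $q\ge0$;
\item $q\ge1$ on the boxes with $\sigma_j=1$;
\item $\EE_{\bx}[q]\le4|\sigma|/K+\gamma$;
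\item $\frac12+2\Delta q$ has Bernstein coefficients of degree $\kappa-1$ in $[0,1]$.
\end{itemize}
For $R=1$ take $q\equiv\sigma_1$. For $R=R_0$ let
\[
F(\bx)=\Big(1-2nR\,\operatorname{dist}_\infty\big(\bx,\textstyle\bigcup_{\sigma_j=1}C_j\big)\Big)_+,
\]
with $F=0$ if $\sigma=0$. Its support has volume at most $|\sigma|(1+2/n)^n/(2K)\le4|\sigma|/K$. Jackson's theorem approximates $F$ within $\gamma/2$ by a polynomial of degree at most $r_0$ in each variable. Adding $\gamma/2$ gives $q$ with $F\le q\le F+\gamma\le2$, and so the first three properties. By Lemma~\ref{lem:coef} in degree $\kappa-1$, the coefficients of $2\Delta q$ have absolute value at most
\[
4\Delta\,3^ne^{2nr_0^2/(\kappa-1)}\le4000\cdot3^n\sqrt\tau\le\tfrac12,
\]
which gives the fourth.

Now consider $x_1(\frac12+2\Delta q)$. Multiplication by $x_1$ sends the basis polynomial of degree $\kappa-1$ and index $i-1$ to $\frac i\kappa b_i(x_1)$. Raising the degree in the other variables takes convex combinations of coefficients. So this function equals $h(\ba,\cdot)$ on $\XX$ for some $\ba\in[0,1]^m$. It vanishes at $\bm0$, and it dominates $p$ because $x_1\ge\frac12$ on $H$. Then \eqref{eq:reset} gives \eqref{eq:jstar}.

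\textbf{Step 3: Estimating $\sigma$ from the Output.} Let $G=\{\bx\in H:\epsilon(\bx)\ge x_1/2+\Delta\}$. Put $\hat\sigma_j=1$ if $G$ covers at least half of $C_j$, and $\hat\sigma_j=0$ otherwise.

Suppose the procedure succeeds. Then $\epsilon\ge x_1/2$ outside a set of volume at most $\alpha$, so $\EE_{\bx}[\epsilon]\ge\frac14+\Delta\vol(G)-\alpha/2$. With \eqref{eq:jstar} and $\alpha\le\tau$, this gives $\vol(G)\le8|\sigma|/K+3.5\gamma$. Since $\vol(G)\ge|\hat\sigma|/(4K)$,
\begin{equation}
\label{eq:false}
|\hat\sigma|/K\le32|\sigma|/K+14\gamma .
\end{equation}

Next let $B$ be the union of the sets $C_j\setminus G$ with $\sigma_j=1$ and $\hat\sigma_j=0$. On the marked part of $B$ we have $\epsilon<p$. Fix $\sigma$, and condition on the \emph{transcript}, meaning the internal randomness and all observations. Then $B$ is fixed, at most $T$ cells have been visited, and the other cells are still marked independently with probability $\beta$. The marked volume of $B$ in those cells has mean at least $\beta(\vol(B)-T/Q)$ and variance at most $1/Q$. By Chebyshev's inequality, the probability that \eqref{eq:sound} holds while $\vol(B)\ge2\alpha/\beta$ tends to $0$ as $Q\to\infty$. If $\vol(B)<2\alpha/\beta$, then
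\begin{equation}
\label{eq:miss}
|\{j:\sigma_j=1,\ \hat\sigma_j=0\}|/K\le8\alpha/\beta=8\cdot10^{-5}.
\end{equation}
Let $P_\sigma$ be the law of the transcript, averaged over the marks. For all large $Q$ and all $\sigma$, both \eqref{eq:false} and \eqref{eq:miss} hold with $P_\sigma$-probability at least $1-2\delta$.

\textbf{Step 4: Consequences for Testing.} For $R=1$, the two inequalities force $\hat\sigma=\sigma$. Hence
\begin{equation}
\label{eq:two}
\TV(P_0,P_1)\ge1-4\delta,\qquad\text{and so}\qquad\Aff(P_0,P_1)^2\le8\delta .
\end{equation}
For $R=R_0$, let the $\sigma_j$ be independent Bernoulli variables of mean $\gamma$. Then
\begin{align*}
\frac1K\sum_j\PP[\hat\sigma_j=1\mid\sigma_j=0]&\le\frac{46\gamma+2\delta}{1-\gamma}<0.05,\\
\frac1K\sum_j\PP[\hat\sigma_j=0\mid\sigma_j=1]&\le\frac{8\cdot10^{-5}+2\delta}\gamma<0.09 .
\end{align*}
Write $\sigma^{j,b}$ for $\sigma$ with its $j$-th entry set to $b$. The two error probabilities of any test sum to at least $1-\TV$, so
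\begin{equation}
\label{eq:many}
\frac1K\sum_j\EE_\sigma\TV(P_{\sigma^{j,0}},P_{\sigma^{j,1}})\ge\frac12 .
\end{equation}

\textbf{Step 5: One-to-Many Samples.} Two sampled states share a cell with probability at most $N^2/Q$. As $Q\to\infty$, the law $P_\sigma$ therefore converges in total variation to the law under which each sampled state receives its own independent mark. Inequalities \eqref{eq:two} and \eqref{eq:many} pass to these limits, under which the $N$ groups of observations are i.i.d.

For $\bx\in H$, let $\mu$ and $\mu'$ be the laws of $M$ independent Bernoulli variables of means $x_1/2\in[\frac14,\frac12]$ and $x_1/2+\Delta$. Given $\bx\in C_j$, the observations have law $\mu$ if $\sigma_j=0$, and $(1-\beta)\mu+\beta\mu'$ if $\sigma_j=1$. We have $\chi^2(\mu'\|\mu)\le(1+\frac{16}3\Delta^2)^M-1\le e^{6M\Delta^2}-1$. Hence
\begin{align*}
1-\Aff\big(\mu,(1-\beta)\mu+\beta\mu'\big)&\le\min\big\{\beta,\ \beta^2(e^{6M\Delta^2}-1)\big\}\\
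&\le\beta\min\Big\{1,\frac{6M\Delta^2}{\ln(1/\beta)}\Big\}=:\vartheta .
\end{align*}
The second line uses $e^u-1\le u/(\beta\ln\frac1\beta)$ for $0\le u\le\ln\frac1\beta$, which follows from convexity.

A sampled state falls in $C_j$ with probability $1/(2K)$. So the limiting laws for $\sigma^{j,0}$ and $\sigma^{j,1}$ have affinity at least $(1-\vartheta/(2K))^N\ge e^{-N\vartheta/K}$. Now \eqref{eq:two} and \eqref{eq:many} give, respectively,
\[
N\vartheta\ge\tfrac12\ln\tfrac1{8\delta}\qquad\text{and}\qquad N\vartheta\ge\tfrac K2\ln\tfrac43 .
\]
Since $\ln\frac1\beta\ge\frac12\ln\frac1\alpha$, the two terms of the minimum in $\vartheta$ yield the two bounds in (i).

\textbf{Step 6: Adaptive Samples.} Fix a large $Q$, and let $T_j$ count the transitions started in $C_j$. The divergence between Bernoulli laws of means $x_1/2$ and $x_1/2+\Delta$ is at most $6\Delta^2$ on $H$. When $\sigma_j=0$, the marks in $C_j$ are independent of the transcript. Joint convexity of $\KL$ over the marks, followed by the chain rule, therefore gives
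\[
\KL(P_{\sigma^{j,0}}\|P_{\sigma^{j,1}})\le6\beta\Delta^2\,\EE[T_j\mid\sigma^{j,0}].
\]
For $R=1$, \eqref{eq:two} implies $6\beta\Delta^2T\ge\ln\frac1{8\delta}$. For $R=R_0$, we have $\sum_j\EE[T_j\mid\sigma_j=0]\le T/(1-\gamma)$. Together with \eqref{eq:many}, $\KL\ge2\TV^2$ and Jensen's inequality, this implies $6\beta\Delta^2T\ge(1-\gamma)K/2$. After decreasing $c_n$, both (i) and (ii) hold as stated. \qed
\end{proof}

\subsection{The Proof of Theorem \ref{thm:highlower}}
\label{app:highlower}

\begin{proof}
\textbf{Step 1: Random Polynomials.} Let $K=\binom ns$, and let $\sigma=(\sigma_S)$ be independent uniform signs indexed by the $s$-element subsets of $\{1,\dots,n\}$. Put $\zeta(i)=\sqrt3\,(2i-\kappa)/\sqrt{\kappa(\kappa+2)}$. For $i$ uniform on $\{0,\dots,\kappa\}$, it has mean $0$, variance $1$ and fourth moment at most $9/5$. Define
\[
q_\sigma(\bi)=\frac1{\sqrt K}\sum_S\sigma_S\prod_{j\in S}\zeta(i_j),\qquad\psi_\sigma(\bx)=\frac1{\sqrt K}\sum_S\sigma_S\prod_{j\in S}\sqrt3\,(2x_j-1).
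\]
In each sum the products are orthonormal for the uniform measure, so both functions have norm $1$. The Beta integrals $\int b_i=\frac1{\kappa+1}$ and $\int\sqrt3\,(2x-1)b_i=\frac{\rho\,\zeta(i)}{\kappa+1}$ give
\begin{equation}
\label{eq:corr}
\EE_{\bx}[h(\ba,\bx)\psi_\sigma(\bx)]=\rho^s\,\EE_{\bi}[a_{\bi}q_\sigma(\bi)].
\end{equation}

Let $S,S'$ be independent uniform $s$-element sets. The fourth moment of a sum with random signs is at most three times its squared variance, so
\[
\EE_{\sigma,\bi}[q_\sigma^4]\le3\,\EE\,2^{|S\cap S'|}\le3(1+s/n)^s\le3e<9 .
\]
The second inequality holds because $2^{|S\cap S'|}$ counts the subsets of $S$ contained in $S'$, and a set of size $t$ lies in $S'$ with probability at most $(s/n)^t$. H\"older's inequality now gives $\EE_{\sigma,\bi}|q_\sigma|\ge\frac13$. Since $\EE_{\bi}|q_\sigma|\le1$ for every $\sigma$, we have $\EE_{\bi}|q_\sigma|\ge\frac16$ with probability at least $\frac15$.

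\textbf{Step 2: The Hard Systems.} Choose a sign $\varsigma$ with $\varsigma q_\sigma(\bm0)\le0$. Let $a_{\bi}=1$ if $\varsigma q_\sigma(\bi)>0$, and $a_{\bi}=0$ otherwise. Take the reset system with $p=h(\ba,\cdot)$. Since $h(\ba,\bm0)=a_{\bm0}=0$, \eqref{eq:reset} gives $J^*\le\EE_{\bx}[p]$. If the procedure succeeds, then
\[
\|\epsilon-p\|_2^2\le\EE_{\bx}|\epsilon-p|=\EE_{\bx}[\epsilon-p]+2\EE_{\bx}(p-\epsilon)_+\le\tau+2\alpha\le3\tau .
\]
As $q_\sigma$ has mean zero, \eqref{eq:corr} gives $|\EE_{\bx}[p\psi_\sigma]|=\frac12\rho^s\EE_{\bi}|q_\sigma|$. Also $\rho^{2s}\ge e^{-2s/\kappa}\ge1728\tau$. By Step 1, $|\EE_{\bx}[p\psi_\sigma]|\ge2\sqrt{3\tau}$ with probability at least $\frac15$. By Cauchy--Schwarz, with probability at least $\frac15-\delta\ge\frac1{10}$,
\begin{equation}
\label{eq:learn}
|\EE_{\bx}[\epsilon\psi_\sigma]|\ge\sqrt{3\tau}.
\end{equation}

\textbf{Step 3: Counting.} Fix the randomness of the procedure, including any randomly drawn initial states. It is independent of $\sigma$. Each transition reveals one bit, so $\epsilon$ is one of at most $2^T$ functions, and this list does not depend on $\sigma$. For a fixed function with values in $[0,1]$, Bessel's and Hoeffding's inequalities bound the probability of \eqref{eq:learn} by $2e^{-3\tau K/2}$. Hence $\frac1{10}\le2^{T+1}e^{-3\tau K/2}$, which implies $T\ge2\tau K-5$. \qed
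\end{proof}

\end{document}
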